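\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{korr}[theo]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\EE}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\vps}{\bs{\varepsilon}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\proofof}[2]{\medskip\noindent\textsc{Proof of #1} \ref{#2}\ \ }
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf\Large A Reverse Slepian Inequality and the Independence of Maxima and Minima of Complete and Incomplete Gaussian Samples under Positive Dependence}
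\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}
\noindent{\bf Abstract}: Davis \cite{Davis} showed that the maximum and the minimum of a stationary Gaussian sequence are asymptotically independent under the Berman condition, and Hashorva and Weng \cite{HW} treated samples with missing observations. We find the exact condition for all sequences whose correlations tend to zero, however slowly, and are non-negative or obey a Berman-type bound from below. Maximum and minimum are asymptotically independent if and only if the maximum is asymptotically independent of the sum. At non-degenerate levels, independence then extends to incomplete samples, conditionally on any pattern of missing observations that is independent of the data. For monotone correlations the criterion is the Berman condition, but in general it allows arbitrarily slow decay. We also reverse Slepian's inequality, uniformly in the dimension. For a Gaussian vector with non-negative covariances, the dependence between $\{\bs X\le\bs u\}$ and $\{\bs X\ge\bs v\}$ is $\theta^{1+o(1)}$ when both probabilities are bounded below, where $-\theta$ is the covariance of the best linear predictors of the two events. Consequently, the maxima and minima of such a vector are always nearly independent given a slightly perturbed copy of it.

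\section{Introduction}

Let $\{X_n,n\ge1\}$ be a centred stationary Gaussian sequence with unit variance and correlations $r_n=\EE{X_1X_{n+1}}$. Write $M_n$, $m_n$ and $\bar X_n$ for the maximum, the minimum and the mean of $X_1,\ldots,X_n$. We call two sequences of random variables \emph{asymptotically independent} if the difference between their joint distribution function and the product of its marginals tends to zero uniformly. By Davis \cite{Davis}, $M_n$ and $m_n$ are asymptotically independent under the Berman condition \cite{Berman}
\begin{equation}\label{Be}
\lim_{n\to\infty}r_n\ln n=0,
\end{equation}
and the same is true if $\sum_n|r_n|^p<\infty$ for some $p$, see also \cite{HW,LLR}. If instead $r_n\ln n$ has a positive limit, a normal shift common to the whole sample enters the limit law \cite{MY}.

Suppose now that $X_i$ is observed only when $\varepsilon_i=1$, where $\vps=\{\varepsilon_n,n\ge 1\}$ are indicators independent of $\{X_n\}$. Let $M_n(\vps)$ and $m_n(\vps)$ be the largest and the smallest observed value up to time $n$, with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. For levels $u'\le u$ and $v\le v'$ put
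\begin{equation}\label{UV}
U_n=\{M_n(\vps)\le u',\ M_n\le u\},\qquad V_n=\{m_n(\vps)>v',\ m_n>v\}.
\end{equation}
Assume that $n^{-1}\sum_{i\le n}\varepsilon_i\to\mathcal P$ in probability. Under weak dependence the limit of $\pk{U_n}$ was found in \cite{MP} for constant $\mathcal P$ and in \cite{Krajka} for random $\mathcal P$. Hashorva and Weng \cite{HW} added the minima. In the Gaussian case, under \eqref{Be}, their theorem gives
\begin{equation}\label{HWlaw}
\lim_{n\to\infty}\pk{U_n\cap V_n}=\EE{G^{\mathcal P}(x')G^{1-\mathcal P}(x)\cdot G^{\mathcal P}(y')G^{1-\mathcal P}(y)}.
\end{equation}
Here $G(x)=\exp(-e^{-x})$ and $(u',u,-v',-v)=(u_n(x'),u_n(x),u_n(y'),u_n(y))$, with the classical levels $u_n(\cdot)$ for which $\Phi^n(u_n(x))\to G(x)$. So maxima and minima are linked only through the pattern of missing observations.

We ask exactly when such a factorisation holds, and what replaces it otherwise. The proofs just cited obtain it by computing the limit law. That route is closed if we only know that $r_n\to0$, because the centring, the scale and the law of $M_n$ are then unknown. Our approach needs none of them.

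Theorem \ref{T1} concerns arbitrary Gaussian vectors with non-negative covariances, and events of probability bounded below. Slepian's inequality gives the sign of the dependence between maxima and minima. We determine its size, up to a subpolynomial factor, from the best linear predictors of the two events. Theorem \ref{T2} deduces that for these vectors an approximate factorisation always holds, once we condition on a slightly perturbed copy of the sample.

Theorem \ref{T3} treats stationary sequences with $r_n\to0$ under a Berman-type condition on the \emph{negative} correlations alone. It shows that $M_n$ and $m_n$ are asymptotically independent if and only if $M_n$ and $\bar X_n$ are, and that this already yields the factorisation for every incomplete sample at non-degenerate levels. Independence of sum and maximum has its own literature, see \cite{HH,HM,MQ}, and we are not aware of an earlier equivalence between the two problems. For monotone correlations we obtain a converse to Davis' theorem: \eqref{Be} is necessary. Without monotonicity, independence can hold although $\Var\bar X_n\to0$ arbitrarily slowly.

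The lower bound in Theorem \ref{T1} is of the type introduced by Talagrand \cite{Tal}, and its proof follows the power series method of De, Nadimpalli and Servedio \cite{DNS}. The new part is the upper bound. For convex \emph{functions} the corresponding inequality is due to Hu \cite{Hu}, but it does not apply to events. We start instead from Royen's correlation inequality \cite{Royen} and its extension to non-symmetric sets by Nakamura and Tsuji \cite{NT}. Li and Muirhead \cite{LM} recently used the best linear predictor of $M_n$ in the opposite regime, where it dominates and $M_n$ is asymptotically normal.

Section 2 states the results and gives two examples. Section 3 contains six lemmas, followed by the proofs of the results.

\section{Main Results}

Inequalities between vectors are meant componentwise, and thresholds may be infinite. For fixed $\vps$, the events \eqref{UV} are almost surely of the form $\{\bs X\le\bs u\}$ and $\{\bs X\ge\bs v\}$. We therefore begin with general threshold vectors.

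\medskip\noindent{\bf Definition}: For an event $E$ determined by a Gaussian vector, $\Pi(E)$ denotes the orthogonal projection in $L^2$ of the indicator $\I_E$ onto the linear span of the centred coordinates.

\medskip
If $\bs X$ is centred and non-degenerate with distribution function $F$, Gaussian integration by parts gives
\begin{equation}\label{Pi}
\Pi(\{\bs X\le\bs u\})=-\sum_i\partial_iF(\bs u)X_i .
\end{equation}

\begin{theo}\label{T1}
Let $(\bs X,\bs Y)$ be a Gaussian vector, with any mean, such that $\Cov(X_i,Y_j)\ge0$ for all $i,j$. Suppose that $U=\{\bs X\le\bs u\}$ and $V=\{\bs Y\ge\bs v\}$ have probability at least $c>0$, and put
$$\Delta=\pk U\pk V-\pk{U\cap V},\quad \theta=-\Cov(\Pi(U),\Pi(V)),\quad b=\|\Pi(U)\|_2+\|\Pi(V)\|_2 .$$
Then $0\le\theta\le1/4$, $b\le 1$ and
\begin{equation}\label{main}
\frac{\theta}{C_0\ln^2(e/\theta)}\ \le\ \Delta\ \le\ \theta\exp\Big(Cb\sqrt{\ln(e/\theta)}\Big),
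\end{equation}
where $C_0$ is an absolute constant and $C$ depends only on $c$. Both bounds are read as $0$ if $\theta=0$.
\end{theo}

The next result does not require $\theta$ to be small.

\begin{theo}\label{T2}
There is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\downarrow0$ and the following property. Let $\bs X$ be a Gaussian vector of any dimension with non-negative covariances, let $\bs X'$ be an independent copy, and put $\bs W=\bs X+\delta\bs X'$. Then for all $U=\{\bs X\le\bs u\}$ and $V=\{\bs X\ge\bs v\}$
$$\mathbb E\,\big|\pk{U\cap V\mid\bs W}-\pk{U\mid\bs W}\pk{V\mid\bs W}\big|\le\omega(\delta).$$
\end{theo}

We return to stationary sequences, where some negative correlation can be allowed.

\medskip\noindent{\bf Definition}: (Condition $N$). For every $\eta>0$ there is $\alpha>0$ such that
$$\#\{1\le k\le n:\ r_k<-\eta/\ln n\}=O(n^{1-\alpha}),\qquad n\to\infty .$$

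Condition $N$ does not restrict positive correlations. It holds if $\liminf_n r_n\ln n\ge0$, in particular if all $r_n\ge0$. It also holds if $\sum_n(r_n^-)^p<\infty$ for some $p$, where $r^-=\max(-r,0)$.

\begin{theo}\label{T3}
Let $\{X_n,n\ge1\}$ be a centred stationary Gaussian sequence with unit variance such that $r_n\to0$ and condition $N$ holds. Put $\sigma_n^2=\Var\bar X_n$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $M_n$ and $m_n$ are asymptotically independent.
\item[(ii)] $M_n$ and $\bar X_n$ are asymptotically independent.
\item[(iii)] $\sup_u\pk{u<M_n\le u+\sigma_n}\to0$.
\item[(iv)] For every $c\in(0,1)$ the events \eqref{UV} satisfy
$$\pk{U_n\cap V_n}-\EE{\pk{U_n\mid\vps}\pk{V_n\mid\vps}}\to0,$$
uniformly over all indicator sequences $\vps$ independent of $\{X_n\}$ and all levels $u'\le u$, $v\le v'$ with $\pk{M_n\le u'}\ge c$ and $\pk{m_n>v'}\ge c$.
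\end{itemize}
\end{theo}

\begin{korr}\label{C}
Under the assumptions of Theorem \ref{T3}, the condition $\sigma_n^2\ln n\to0$ is sufficient for (i)--(iv). It is also necessary if
\begin{equation}\label{reg}
\sup_{k\ge n}r_k=O(\sigma_n^2+1/\ln n).
\end{equation}
In particular, if $r_n$ eventually decreases to $0$, then each of (i)--(iv) is equivalent to the Berman condition \eqref{Be}.
\end{korr}

\noindent{\bf Remarks}: a) For fixed $c$, \eqref{main} gives $\Delta=\theta^{1+o(1)}$ as $\theta\to0$. It gives $\Delta\le(1+o(1))\theta$ if $b^2\ln(e/\theta)\to0$. The constant $1$ is optimal, since $\Delta/\theta\to1$ for two normal variables with fixed thresholds whose correlation decreases to $0$. We do not know whether the exponential factor can always be replaced by a constant.\\
b) Let $\bs X=\bs Y$ have $n$ independent standard normal coordinates, and let $u_i=-v_i=\Phi^{-1}(1-1/n)$. Then $\Delta\sim e^{-2}/n$ and $\theta\sim2e^{-2}\ln n/n$, so the lower bound needs at least one logarithm. Since $\Var\I_U$ is of order one, this example also shows that the upper bound has no analogue for two maxima.\\
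c) In the same example $\pk{U\mid\bs W}-\pk U\to0$ in $L^2$ for each fixed $\delta$, because bivariate normal maxima are asymptotically independent. Thus $\bs W$ need not come close to determining the events in Theorem \ref{T2}. The theorem fails without the sign condition, as one sees by adjoining $-\bs X$ to $\bs X$, which makes $U=V$.\\
d) If all $r_n\ge0$, then Theorem \ref{T2} shows, with no decay assumption, that $\pk{U_n\cap V_n}$ is within $\omega(\delta)$ of $\EE{\pk{U_n\mid\vps,\bs W}\pk{V_n\mid\vps,\bs W}}$ for all $n$ and all levels. This is the general form of the product structure in \eqref{HWlaw}. For $r_n\to0$, Theorem \ref{T3} says when $\bs W$ can be dropped. Neither result needs the proportion of observed values to converge.

\medskip\noindent{\bf Example 1}. Independence is compatible with arbitrarily slow decay. Let $\zeta_{j,l}$ be independent centred stationary Gaussian processes with covariance $e^{-t^2/2}$, let $N_j\uparrow\infty$, and put
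$$X_k=\sum_{j\ge1}2^{-j/2}Y^{(j)}_k,\qquad Y^{(j)}_k=\zeta_{j,\,k\bmod 2^j}(k/N_j).$$
Then $r_k=\sum_j2^{-j}\I(2^j\mid k)e^{-k^2/(2N_j^2)}$ is non-negative and tends to $0$. At least $n^22^{-j}$ pairs of indices up to $n$ are congruent modulo $2^j$, so $\sigma_n^2\ge e^{-1/2}4^{-j}$ for $n\le N_j$. Hence $\sigma_n\to0$ as slowly as we please if $N_j$ grows fast enough.

Put $d_j=2^j\lceil n/N_j\rceil$. Summing covariances, the mean of $Y^{(j)}_1,\ldots,Y^{(j)}_n$ has variance at most $1/n+C/d_j$. Their maximum is bounded by the largest of $d_j$ suprema over unit intervals, so its positive part has expectation at most $C\sqrt{\ln d_j}$. Let $f_n$ be the density of $M_n$. Lemma \ref{L3} below, applied to $Y^{(j)}$ given the other summands, yields $\sup f_n^2\le C2^j\ln d_j$ for every $j$. Applied to the whole sum it yields $\sup f_n^2\le C\ln n$. Therefore
$$\sigma_n^2\sup f_n^2\le C\frac{\ln n}n+C\sum_{j\ge1}\frac{\ln d_j}{d_j}\to0$$
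by dominated convergence, since $d_j\ge2^j$ and $d_j\to\infty$ with $n$. So (iii) holds, and with it (i), (ii) and (iv).

\medskip\noindent{\bf Example 2}. Condition $N$ cannot be relaxed to $\liminf_n r_n\ln n\ge-a$ for any $a>0$. Let $r_k=(-1)^kr_k^*$, where $r^*_k$ is a convex correlation sequence with $r_k^*\ln k\to a$. Then $\sigma_n^2=O(1/n)$, so (iii) holds by Lemma \ref{L3}. The standard comparison of $(-1)^kX_k$ with equicorrelated variables \cite[Chapters 6 and 11]{LLR} gives
$$\pk{M_n\le u_n(x),\ m_n>-u_n(y)}\to\EE{\exp\big(-(e^{-x}+e^{-y})e^{-a}\cosh(\sqrt{2a}\,Z)\big)}$$
with $Z$ standard normal. Thus (i) fails.

\section{Further Results and Proofs}

Let $\gamma$ be the standard Gaussian measure on $\R^d$, and let $\xi,\xi'$ be independent with law $\gamma$. Put $\xi_\rho=\rho\xi+\sqrt{1-\rho^2}\xi'$, and define $\bs X_\rho$ in the same way for a centred Gaussian vector $\bs X$. We write $\varphi=\Phi'$. Constants $C$ may change from line to line. We use the following known facts.
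\begin{itemize}
\item (Royen \cite{Royen}) $\gamma(K\cap L)\ge\gamma(K)\gamma(L)$ for origin-symmetric convex sets. Integrating over level sets gives $\int fg\,d\gamma\ge\int f\,d\gamma\int g\,d\gamma$ for even log-concave $f,g$.
\item (Pr\'ekopa \cite{Pre}) Marginals of log-concave functions are log-concave. In particular, $a\mapsto\gamma(K-a)$ is log-concave for convex $K$, and so is every Gaussian distribution function.
\item (Plackett \cite{Pla}, Slepian \cite{Sle}) A Gaussian distribution function $F$ is non-decreasing in the off-diagonal covariances. In the non-degenerate case its derivative in the $(i,j)$ covariance is $\partial_i\partial_jF$.
\item (Mehler's formula) If $f_k,g_k$ are the Hermite components of degree $k$ of $f,g\in L^2(\gamma)$, then $\Cov(f(\xi),g(\xi_\rho))=\sum_{k\ge1}\rho^k\int f_kg_k\,d\gamma$.
\end{itemize}

For a convex set $K$ with $\gamma(K)>0$ define
$$b_K=\int_Kx\,\gamma(dx),\qquad\beta_K=\frac{b_K}{\gamma(K)},\qquad\Lambda_K(a)=\ln\EE{e^{\ip a\xi}\mid\xi\in K},$$
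$$D_K(a)=\ip a{\beta_K}-\ln\frac{\gamma(K-a)}{\gamma(K)}=\ip a{\beta_K}+\frac{|a|^2}2-\Lambda_K(a).$$
By Bessel's inequality $|b_K|\le1/2$.

The first lemma is a tilted form of the inequality of \cite{NT}. Related uncentred and tilted inequalities appear in \cite{Ammari,Minorants}, and we claim no novelty for it. We derive it from Royen's theorem by the doubling argument familiar from Brascamp--Lieb theory, cf.\ \cite{NT}.

\begin{lem}\label{L1}
Let $K,L$ be convex sets of positive measure. If $\nabla\Lambda_K(a)=\nabla\Lambda_L(a')=z$, then
$$\ln\frac{\gamma(K\cap L)}{\gamma(K)\gamma(L)}\ge J:=\frac{|z|^2}2+\Lambda_K(a)-\ip az+\Lambda_L(a')-\ip{a'}z .$$
\end{lem}

\proofof{Lemma}{L1}
For a bounded log-concave probability density $f$ with respect to $\gamma$, put
$$Tf(x)=\int f\Big(\frac{x+y}{\sqrt2}\Big)f\Big(\frac{x-y}{\sqrt2}\Big)\gamma(dy).$$
This is again a bounded log-concave density. It is the density of $(\eta_1+\eta_2)/\sqrt2$, where $\eta_1,\eta_2,\ldots$ are independent with law $f\,d\gamma$. For fixed $x$ the integrand is even and log-concave in $y$. By rotation invariance of $\gamma\otimes\gamma$ and Royen's inequality in $y$, any two such densities satisfy
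$\big(\int fg\,d\gamma\big)^2\ge\int Tf\,Tg\,d\gamma$.
Take $f=\I_K/\gamma(K)$ and $g=\I_L/\gamma(L)$. Iterating, we get for $N=2^k$
\begin{equation}\label{dbl}
\Big(\int fg\,d\gamma\Big)^N\ge\int T^kf\,T^kg\,d\gamma .
\end{equation}

The tilted law $e^{\ip ax-\Lambda_K(a)}f(x)\gamma(dx)$ has mean $z$. Let $h_N$ be the Lebesgue density of $N^{-1/2}\sum_{i\le N}(\eta_i-z)$ when the $\eta_i$ have this law. With $\varphi_d$ the density of $\gamma$,
$$(\varphi_d\,T^kf)(\sqrt Nz+y)=\exp\Big(N\big(\Lambda_K(a)-\ip az\big)-\sqrt N\ip ay\Big)h_N(y).$$
The same holds for $g$, with $L$, $a'$ and a density $h_N'$. Restricting the integral to $|y|\le1$, the right side of \eqref{dbl} is at least
$$e^{NJ-O(\sqrt N)}\int_{|y|\le1}h_N(y)h_N'(y)\,dy .$$
The tilted laws have bounded densities and finite second moments. By the local central limit theorem \cite[Theorem 19.1]{BR}, $h_N$ and $h_N'$ converge uniformly to non-degenerate normal densities. So the last integral has a positive limit. Take logarithms, divide by $N$ and let $N\to\infty$.
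\QED

\begin{lem}\label{L2}
Let $K,L$ be convex with $\gamma(K),\gamma(L)\ge c>0$. With constants depending only on $c$,
\begin{equation}\label{nc}
\gamma(K)\gamma(L)-\gamma(K\cap L)\le-\ip{b_K}{b_L}+C\big(D_K(\beta_L)+D_L(\beta_K)\big)\le C'\big(|b_K|^2+|b_L|^2\big).
\end{equation}
\end{lem}

\proofof{Lemma}{L2}
The function $D_K$ is convex by Pr\'ekopa's theorem, and $D_K(0)=0$, $\nabla D_K(0)=0$. Its Hessian at $a$ is the identity minus the covariance matrix of $\xi$ given $\xi\in K-a$. The one-dimensional marginals of this conditional law have densities at most $(\sqrt{2\pi}\gamma(K-a))^{-1}$. A law with density at most $B$ has variance at least $1/(12B^2)$. Hence
$$0\preceq\nabla^2D_K(a)\preceq\big(1-\gamma(K-a)^2/2\big)\mathrm{Id}.$$
In particular $0\le D_K(a)\le|a|^2/2$, which gives the second inequality in \eqref{nc}. Also $|\nabla D_K|^2\le2D_K$, as for every non-negative function with $1$-Lipschitz gradient.

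By the Cauchy--Schwarz inequality,
\begin{equation}\label{shift}
\gamma(K-a)\ge\gamma(K)^2e^{-|a|^2}.
\end{equation}
Since $|\beta_K|,|\beta_L|\le1/(2c)$, there is $\kappa=\kappa(c)\in(0,1)$ such that $\nabla^2D_K\preceq(1-\kappa)\mathrm{Id}$ on the unit ball around $\beta_L$, and likewise with $K$ and $L$ interchanged. Put $D=D_K(\beta_L)$ and $D'=D_L(\beta_K)$. If $\max(D,D')\ge\kappa^2/8$, the first inequality in \eqref{nc} holds with $C=4/\kappa^2$, because its left side and $\ip{b_K}{b_L}$ are both at most $1/4$. So assume $D,D'<\kappa^2/8$.

We choose $z=\beta_K+\beta_L$ and consider
$$\Psi(a)=\ip az-\Lambda_K(a)-\frac{|\beta_L|^2}2=D_K(a)-\frac{|a-\beta_L|^2}2 .$$
For $|y|\le1$, Taylor's formula gives
$$\Psi(\beta_L+y)\le D+\sqrt{2D}\,|y|-\kappa|y|^2/2 .$$
The right side is at most $2D/\kappa$, and for $|y|=1$ it is smaller than $D=\Psi(\beta_L)$. Hence the maximum of $\Psi$ over the ball is attained at an interior point $a$. There $\nabla\Lambda_K(a)=z$ and
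$$\ip az-\Lambda_K(a)\le|\beta_L|^2/2+2D/\kappa .$$
We find $a'$ for $L$ in the same way. Lemma \ref{L1} now yields
$$\ln\frac{\gamma(K\cap L)}{\gamma(K)\gamma(L)}\ge\ip{\beta_K}{\beta_L}-\frac2\kappa(D+D').$$
The claim follows from $1-t\le-\ln t$ after multiplying by $\gamma(K)\gamma(L)$.
\QED

Next comes a form of Nazarov's anti-concentration inequality \cite{Naz}, with his argument. See also \cite{CCK}.

\begin{lem}\label{L3}
Let $F$ be the distribution function of a centred non-degenerate Gaussian vector $(Y_1,\ldots,Y_n)$ with unit variances. For every $\bs u$,
$$\sum_i\partial_iF(\bs u)\le1+\mathbb E\big(\max_iY_i\big)^+\le1+\sqrt{2\ln(n+1)} .$$
\end{lem}

\proofof{Lemma}{L3}
We may omit coordinates with $u_i=\infty$. Let $r_{ij}=\Cov(Y_i,Y_j)$ and
$$E_i=\{Y_i>u_i,\ \ Y_j-r_{ij}(Y_i-u_i)\le u_j\text{ for all }j\ne i\}.$$
Since the variables $Y_j-r_{ij}Y_i$ are independent of $Y_i$,
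$$\partial_iF(\bs u)=\frac{\varphi(u_i)}{1-\Phi(u_i)}\pk{E_i}\le(1+u_i^+)\pk{E_i}.$$
On $E_i$ the index $i$ is the unique maximiser of $Y_j-u_j$, so the $E_i$ are disjoint. Moreover $u_i<\max_jY_j$ on $E_i$. Summing gives the first inequality, and the second is standard.
\QED

In the remaining lemmas the assumptions of Theorem \ref{T3} are in force, and we extend the sequence to $\mathbb Z$. As $r_n\to0$, its finite-dimensional laws are non-degenerate and $\bar r=\sup_{k\ge1}|r_k|<1$. Moreover $M_n/\sqrt{2\ln n}\to1$ in probability \cite{Pick}. Let $F_n$ and $f_n$ be the distribution function and the density of $M_n$. Fix $c\in(0,1)$ and define $t_n$ by $F_n(t_n)=c$. Then
\begin{equation}\label{lev}
t_n\sim\sqrt{2\ln n},\qquad\sup f_n\le C\sqrt{\ln n},
\end{equation}
the latter by Lemma \ref{L3}. We first show that Slepian's inequality survives condition $N$.

\begin{lem}\label{L4}
Let $\bs X=(X_1,\ldots,X_{2n})$, $s\in\{-1,1\}$ and $H(\rho)=\pk{\bs X\le\bs u,\ s\bs X_\rho\le\bs w}$. Uniformly in $\bs u,\bs w\in[t_n,\infty]^{2n}$ and $0\le\rho_1\le\rho_2\le1$,
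$$s\big(H(\rho_2)-H(\rho_1)\big)\ge-o(1).$$
In particular, $F_{2n}(u)\ge c^2-o(1)$ for $u\ge t_n$.
\end{lem}

\proofof{Lemma}{L4}
The function $H$ is continuous on $[0,1]$. For $\rho<1$ we have $sH'(\rho)=\sum_{i,j}r_{i-j}H_{ij}$, where $H_{ij}=\partial^2H/\partial u_i\partial w_j\ge0$. Conditioning on $\bs X$ and applying Lemma \ref{L3} to its independent copy gives
$$\sum_j\frac{\partial H}{\partial w_j}=\EE{\I(\bs X\le\bs u)\psi(\bs X)},\qquad0\le\psi\le\frac{C\sqrt{\ln n}}{\sqrt{1-\rho^2}},$$
where $\psi$ does not depend on $\bs u$. A second application, now to $\bs X$, gives $\sum_{i,j}H_{ij}\le C\ln n/\sqrt{1-\rho^2}$. Fix $\eta>0$. The pairs with $r_{i-j}\ge-\eta/\ln(2n)$ thus contribute at least $-C\eta$ to $\int_{\rho_1}^{\rho_2}sH'$.

By condition $N$ there are $O(n^{2-\alpha})$ other pairs, and they have $i\ne j$. For these, $H_{ij}$ is at most the corresponding bivariate normal density at $(u_i,w_j)$. So
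$$H_{ij}\le C\exp\Big(-\frac{t_n^2}{1+|r_{i-j}|}\Big).$$
Choose $k_0$ with $|r_k|\le\alpha/4$ for $k>k_0$. Separating $|i-j|\le k_0$ from $|i-j|>k_0$, the sum of these terms is at most
$$n^{1-2/(1+\bar r)+o(1)}+n^{2-\alpha-2/(1+\alpha/4)+o(1)}\to0 .$$
Since $\eta$ is arbitrary, the first claim follows. For the second take $s=1$, $\rho_1=0$, $\rho_2=1$. Let $\bs u$ equal $u$ on the first $n$ coordinates and $\bs w$ equal $u$ on the last $n$, all other thresholds being infinite.
\QED

Let $\mu$ be the spectral measure of the sequence on $[-\pi,\pi]$, and put
$$\mu_n=\mu([-1/n,1/n]),\qquad R_n=\frac1n\sum_{|k|\le2n}|r_k| .$$

\begin{lem}\label{L5}
We have $\sum_{1\le k\le n}r_k^-=o(n/\ln n)$. For all $q_1,\ldots,q_n\ge0$,
\begin{equation}\label{sp1}
\Var\Big(\sum_{j\le n}q_jX_j\Big)\ge\frac34\mu_n\Big(\sum_{j\le n}q_j\Big)^2 .
\end{equation}
Moreover,
\begin{equation}\label{sp2}
\tfrac34\mu_n\le\sigma_n^2\le R_n\le C\mu_n+o(1/\ln n).
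\end{equation}
\end{lem}

\proofof{Lemma}{L5}
By condition $N$ the first sum is at most $\eta n/\ln n+O(n^{1-\alpha})$ for every $\eta>0$. For $|\lambda|\le1/n$,
$$\Big|\sum_jq_je^{\mathrm ij\lambda}\Big|\ge\sum_jq_j\cos\big((j-\tfrac{n+1}2)\lambda\big)\ge\cos(1/2)\sum_jq_j .$$
This gives \eqref{sp1} and hence the first inequality in \eqref{sp2}. The second is clear.

The function $(1-n|\lambda|)^+$ has Fourier coefficients $a_k=\frac1{2\pi n}\big(\frac{\sin(k/2n)}{k/2n}\big)^2$. Therefore
$$\mu_n\ge\sum_ka_kr_k=\sum_ka_k|r_k|-2\sum_ka_kr_k^- .$$
The first sum on the right is at least $R_n/C$. Since $a_k\le n^{-1}\min(1,4n^2/k^2)$, the second is at most
$$\frac Cn\sum_{j\ge0}4^{-j}\sum_{1\le k\le2^jn}r_k^-=o(1/\ln n).$$
This proves the last inequality.
\QED

The next lemma passes from a single linear statistic of the complete sample to all linear statistics of all incomplete samples.

\begin{lem}\label{L6}
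Suppose that (iii) of Theorem \ref{T3} holds, and let $\bs X=(X_1,\ldots,X_n)$. Then $\|\Pi(\{\bs X\le\bs u\})\|_2\to0$ uniformly in $\bs u\in[t_n,\infty]^n$.
\end{lem}

\proofof{Lemma}{L6}
Suppose not. Then along a subsequence there are events $U=\{\bs X\le\bs u\}$ with $w=\|\Pi(U)\|_2\ge w_0>0$. Put $u_*=\min_iu_i\in[t_n,\infty)$. By Lemma \ref{L4}, $F_{2n}(u_*)\ge c^2-o(1)$. Log-concavity of $F_{2n}$ and (iii) give
$$\sigma_{2n}f_{2n}(u_*)\le\ln F_{2n}(u_*)-\ln F_{2n}(u_*-\sigma_{2n})\to0 .$$
By \eqref{sp2}, $R_n\le2R_{2n}\le C\sigma_{2n}^2+o(1/\ln n)$. Together with \eqref{lev} this yields
\begin{equation}\label{star}
R_nf_{2n}(u_*)^2\to0 .
\end{equation}

By \eqref{Pi}, the standard normal variable $Z=-\Pi(U)/w$ equals $\sum_{j\le n}q_jX_j$ with $q_j=\partial_jF(\bs u)/w$. Here $0\le q_j\le\varphi(u_*)/w_0\le n^{-1+o(1)}$. Lemmas \ref{L3} and \ref{L5} show that $Q=\sum_jq_j$ satisfies
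\begin{equation}\label{Q}
Q\le C\sqrt{\ln n},\qquad Q^2R_n\le C .
\end{equation}
Put $h_i=\Cov(X_i,Z)=\sum_jq_jr_{i-j}$. For $-n<i\le2n$ and every $\eta>0$, condition $N$ gives $h_i\ge-Q\eta/\ln(2n)-n^{-\alpha+o(1)}$. Hence, uniformly in these $i$,
\begin{equation}\label{hpos}
h_i\ge-o\big(1/\sqrt{\ln n}\big).
\end{equation}
The function
$$\ell(s)=\pk{X_i+sh_i\le u_i,\ 1\le i\le n}=\EE{\I_Ue^{sZ-s^2/2}}$$
is log-concave, with $\ell(0)\le1$ and $\ell'(0)=-w$. So $\ell(s)\le e^{-w_0s}$ for $s\ge0$.

We now translate $Z$ inside a complete sample of size $2n$. For $1\le t\le n$ let $Z_t=\sum_jq_jX_{j+t}$ and
$$\ell_t(s)=\pk{X_i+sh_{i-t}\le u_*,\ 1\le i\le2n}=\EE{\I(M_{2n}\le u_*)e^{sZ_t-s^2/2}}.$$
Each $\ell_t$ is log-concave and $\ell_t(0)\ge c^2-o(1)$. Keeping only the indices $t<i\le t+n$ and using stationarity, we get $\ell_t\le\ell$. By \eqref{hpos} and Lemma \ref{L3}, $\ell_t'(s)\le o(1)$ uniformly in $t$ and in real $s$.

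Let $p_i\ge0$ be the partial derivatives of the distribution function of $(X_1,\ldots,X_{2n})$ at $(u_*,\ldots,u_*)$. Their sum is $f_{2n}(u_*)$. By \eqref{star} and \eqref{Q},
$$-\frac1n\sum_{t=1}^n\ell_t'(0)=\sum_{i\le2n}\sum_{j\le n}p_iq_j\,\frac1n\sum_{t=1}^nr_{i-j-t}\le f_{2n}(u_*)\,QR_n\to0 .$$
So we can choose $t=t(n)$ with $\ell_t'(0)\to0$.

The functions $\ell_{t(n)}$ are entire and bounded in modulus by $e^{|s|^2/2}$. By Montel's theorem a subsequence converges locally uniformly to an entire function $\ell_\infty$. On the real line $\ell_\infty$ is log-concave and non-increasing, with $\ell_\infty(0)\ge c^2$ and $\ell_\infty'(0)=0$. By log-concavity $0$ is a global maximum, so by monotonicity $\ell_\infty$ is constant on $(-\infty,0]$. Being entire, it is constant. This contradicts $\ell_\infty(s)\le e^{-w_0s}$ for $s\ge0$.
\QED

\proofof{Theorem}{T1}
Write $X_i=\mathbb EX_i+\ip{A_i}\xi$ and $Y_j=\mathbb EY_j+\ip{B_j}\xi$, so that $\ip{A_i}{B_j}\ge0$. Then $U=\{\xi\in K\}$ and $V=\{\xi\in L\}$ for convex sets $K,L$. Moreover $\Pi(U)=\ip{b_K}\xi$ and $\Pi(V)=\ip{b_L}\xi$. Thus $\theta=-\ip{b_K}{b_L}\le1/4$ and $b=|b_K|+|b_L|\le1$.

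If $\ip{B_j}y\ge0$ for all $j$, then $t\mapsto\gamma(L-ty)$ is non-decreasing, so $\ip{b_L}y\ge0$. By Farkas' lemma $b_L$ is a non-negative combination of the $B_j$. In the same way $-b_K$ is a non-negative combination of the $A_i$. Consequently $\theta\ge0$, the function $\I_K$ is non-increasing in the direction $b_L$, and $\I_L$ is non-increasing in the direction $b_K$.

\emph{Lower bound.} By Mehler's formula,
\begin{equation}\label{series}
\Delta(\rho):=\gamma(K)\gamma(L)-\pk{\xi\in K,\ \xi_\rho\in L}=\sum_{k\ge1}a_k\rho^k,\qquad a_1=\theta,\quad\sum_k|a_k|\le\tfrac14 .
\end{equation}
By Slepian's inequality $\Delta(\rho)$ is non-decreasing on $[0,1]$, from $0$ to $\Delta$. So the polynomial $\sum_{k\le N}a_k\rho^k$ is bounded in modulus by $\Delta+2^{-N}$ on $[0,1/2]$. Markov's inequality for the derivative of a polynomial gives $\theta\le4N^2(\Delta+2^{-N})$. If $\theta>0$, choose $N=O(\ln(e/\theta))$ with $4N^22^{-N}\le\theta/2$. Then $\theta\le8N^2\Delta$, as required.

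\emph{Upper bound.} We estimate $D_K(\beta_L)$ in Lemma \ref{L2}. We may assume $s=|\beta_L|>0$, and we note that $s\le b/c\le1/c$. Let $\bs e=\beta_L/s$. The function $k(y)=\pk{\xi\in K\mid\ip\xi{\bs e}=y}$ is non-increasing, so $\nu=-dk$ is a measure of mass at most $1$. For $\ell(t)=\gamma(K-t\bs e)$ we have
$$\lambda(t):=-\ell'(t)=\int\varphi(y-t)\,\nu(dy),\qquad\lambda(0)=-\ip{b_K}{\bs e}=\frac\theta{|b_L|}.$$
By convexity of $t\mapsto D_K(t\bs e)$,
\begin{equation}\label{Dest}
D_K(\beta_L)\le s\Big(\frac{\lambda(s)}{\ell(s)}-\frac{\lambda(0)}{\ell(0)}\Big).
\end{equation}
If $\theta=0$, then $\nu=0$ and $D_K(\beta_L)=0$. By symmetry $D_L(\beta_K)=0$, so $\Delta=0$.

If $\theta>0$, put $y_0=s+\sqrt{2\ln(1/\theta)}$. For $y\le y_0$ we have $\varphi(y-s)\le e^{sy_0}\varphi(y)$. For $y>y_0$ we have $\varphi(y-s)\le\theta\le s\lambda(0)$. Hence
$$\lambda(s)\le\lambda(0)(e^{sy_0}+s)\le\lambda(0)e^{s(y_0+1)}.$$
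Since $\lambda\le1$, \eqref{shift} gives $\ell(0)/\ell(s)\le1+s/\ell(s)\le e^{Cs}$. Finally $s\lambda(0)/\ell(0)=\theta/(\gamma(K)\gamma(L))$. So \eqref{Dest} becomes
$$D_K(\beta_L)\le c^{-2}\theta(e^x-1),\qquad x=Cb\sqrt{\ln(e/\theta)} .$$
The same bound holds for $D_L(\beta_K)$. By Lemma \ref{L2} and Bernoulli's inequality, for some $C'\ge1$ depending only on $c$,
$$\Delta\le\theta\big(1+C'(e^x-1)\big)\le\theta e^{C'x}.$$
This completes the proof.
\QED

\proofof{Theorem}{T2}
We may assume that $\bs X$ is centred. Let $\Delta(\cdot)$ be the function \eqref{series} with $\bs Y=\bs X$, and put $\rho=1/(1+\delta^2)$. Then $\bs X=\rho\bs W+\sqrt{1-\rho}\,\bs X''$, where $\bs X''$ is a copy of $\bs X$ independent of $\bs W$. So Theorem \ref{T1} applies conditionally on $\bs W$. Denote the conditional quantities by $\Delta_{\bs W}(\cdot)$ and $\theta_{\bs W}$.

The vectors $\rho\bs W+\sqrt{1-\rho}\,\bs X''$ and $\rho\bs W+\sqrt{1-\rho}\,\bs X''_t$ have the same joint law as $\bs X$ and $\bs X_{\rho+t(1-\rho)}$. Therefore
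$$\mathbb E\Delta_{\bs W}(t)=\Delta(\rho+t(1-\rho))-\Delta(\rho),\qquad0\le t\le1 .$$
As $\Delta_{\bs W}(1)\ge0$, the expectation to be bounded equals $\Delta(1)-\Delta(\rho)$. Comparing the coefficients of $t$ gives $\mathbb E\theta_{\bs W}=(1-\rho)\Delta'(\rho)$.

Fix $c\in(0,1)$. If one of the two conditional probabilities is below $c$, then $\Delta_{\bs W}(1)\le c$. Otherwise $\Delta_{\bs W}(1)\le C(c)\sqrt{\theta_{\bs W}}$ by \eqref{main}. By Jensen's inequality, for every $\rho\in(0,1)$,
\begin{equation}\label{ode}
\Delta(1)-\Delta(\rho)\le c+C(c)\sqrt{(1-\rho)\Delta'(\rho)} .
\end{equation}
We select a good noise level by averaging, as in stochastic localisation \cite{Eldan}. Since $\int_0^\rho\Delta'(t)\,dt\le1/4$ and $\int_0^\rho(1-t)^{-1}dt=\ln(1+\delta^{-2})$, some $\rho_0\in(0,\rho]$ satisfies $(1-\rho_0)\Delta'(\rho_0)\le1/\ln(1+\delta^{-2})$. Apply \eqref{ode} at $\rho_0$ and use $\Delta(\rho)\ge\Delta(\rho_0)$. The claim follows with
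$$\omega(\delta)=\inf_{0<c<1}\Big(c+\frac{C(c)}{\sqrt{\ln(1+\delta^{-2})}}\Big),$$
which tends to $0$ with $\delta$.
\QED

\proofof{Theorem}{T3}
The covariance of two indicators is at most $c$ in modulus if one of the events has probability below $c$. So in proving (i) or (ii) it suffices to consider, for each fixed $c$, levels at which the events for $M_n$ and $m_n$ have probability at least $c$. In particular, (iv) with $\varepsilon_i\equiv1$ implies (i).

(i)$\Rightarrow$(ii). Let $u=u(n)\ge t_n$, $U=\{M_n\le u\}$ and $V=\{m_n\ge-u\}$. Let $w_k$ be the squared norm of the Hermite component of degree $k$ of $\I_U$. Since $V$ arises from $U$ by changing the sign of $\bs X$, the function defined in \eqref{series} is
$$\Delta(\rho)=-\sum_{k\ge1}w_k(-\rho)^k .$$
Lemma \ref{L4} with $s=-1$ gives $-o(1)\le\Delta(\rho)\le\Delta(1)+o(1)$ on $[0,1]$, and $\Delta(1)\to0$ by (i). These power series are uniformly bounded on the unit disc. By Vitali's theorem, $w_k\to0$ for each $k$.

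The indicators of half-lines form a relatively compact set in $L^2$ of the standard normal law. Hence the Hermite components of degree above $N$ of $\I(\bar X_n\le x)$ have total norm at most $\tau_N$, where $\tau_N\to0$ does not depend on $n$ or $x$. Therefore
$$\sup_x\big|\Cov(\I_U,\I(\bar X_n\le x))\big|\le\Big(\sum_{k=1}^Nw_k\Big)^{1/2}+\tau_N .$$
Let $n\to\infty$ and then $N\to\infty$ to obtain (ii).

(ii)$\Rightarrow$(iii). Let $U=\{M_n\le u\}$ and $Z=\bar X_n/\sigma_n$. We have $\Cov(\I_U,Z)=-\int\Cov(\I_U,\I(Z\le x))\,dx$, and the integrand is bounded in modulus by $\Phi(-|x|)$. So (ii) implies $\Cov(\I_U,Z)\to0$ uniformly in $u$. By \eqref{Pi},
\begin{equation}\label{mean}
f_n(u)\min_{i\le n}\Cov(X_i,\bar X_n)\le-\Cov(\I_U,\bar X_n)=o(\sigma_n).
\end{equation}
Put $n'=\lceil n/2\rceil$. For each $i\le n$, all the lags $0,\ldots,n'-1$ occur among the $|i-j|$, $j\le n$. Hence Lemma \ref{L5} and $\mu_{n'}\ge\mu_n$ give
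$$\Cov(X_i,\bar X_n)\ge\frac1n\sum_{0\le k<n'}|r_k|-o\Big(\frac1{\ln n}\Big)\ge\frac{\sigma_{n'}^2}4-o\Big(\frac1{\ln n}\Big)\ge\frac{\sigma_n^2}C-o\Big(\frac1{\ln n}\Big).$$
Insert this in \eqref{mean}, multiply by $f_n(u)$ and use \eqref{lev}. For $y=\sigma_nf_n(u)$ we get $y^2\le o(1)(1+y)$, uniformly in $u$. So $\sigma_n\sup f_n\to0$, which implies (iii).

(iii)$\Rightarrow$(iv). Given $\vps$, the events $U_n$ and $V_n$ are almost surely equal to $\{\bs X\le\bs u\}$ and $\{-\bs X\le\bs w\}$ for some $\bs u,\bs w\in[t_n,\infty)^n$. Both have probability at least $c$. By Lemma \ref{L6} and symmetry, their linear predictors tend to $0$ in $L^2$ uniformly. Lemma \ref{L2}, which needs no sign condition, gives
$$\pk{U_n\mid\vps}\pk{V_n\mid\vps}-\pk{U_n\cap V_n\mid\vps}\le o(1).$$
By Lemma \ref{L4} with $s=-1$ the same difference is at least $-o(1)$. Both bounds are uniform in the pattern and the levels. Taking expectations yields (iv).
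\QED

\proofof{Corollary}{C}
If $\sigma_n^2\ln n\to0$, then (iii) holds by \eqref{lev}.

For the converse we bound $\Var M_n$ by Chatterjee's hypercontractive method \cite{Cha}, as in \cite{Tanguy,LM}. Let $I$ and $I_\rho$ be the locations of the maxima of $\bs X=(X_1,\ldots,X_n)$ and $\bs X_\rho$. We use the identity $\Var M_n=\int_0^1\mathbb E\,r_{I-I_\rho}\,d\rho$ and the hypercontractive bound $\pk{I\in B,I_\rho\in B}\le\pk{I\in B}^{2/(1+\rho)}$, see \cite{Cha}.

Put $l=\lceil\sqrt n\rceil$ and $B_j=\{jl+1,\ldots,(j+2)l\}$, $j\ge0$. Each index lies in at most two blocks, and any two indices at distance less than $l$ share a block. The median of $M_n$ is asymptotic to $\sqrt{2\ln n}$. So with $t=\sqrt{1.5\ln n}$, Gaussian concentration gives
$$\pk{I\in B_j}\le\pk{M_n\le t}+2l(1-\Phi(t))\le n^{-a}$$
for some $a>0$ and all large $n$. Summing over blocks, $\pk{|I-I_\rho|<l}\le2n^{-a(1-\rho)/2}$. Write $x_n=\sigma_n^2\ln n$. By \eqref{reg},
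$$\Var M_n\le\sup_{k\ge l}r_k+\frac4{a\ln n}\le C\,\frac{x_l+1}{\ln n}.$$
Suppose that $x_n\not\to0$. If $(x_n)$ is bounded, take a subsequence bounded away from $0$. If it is unbounded, take the $n$ with $x_n=\max_{k\le n}x_k\ge1$. In both cases $\Var M_n\le C\sigma_n^2$ along a subsequence. By Chebyshev's inequality this contradicts (iii).

Finally, let $r_n$ eventually decrease to $0$. Then condition $N$ holds, and $\sigma_n^2\ge r_n-O(1/n)$. This gives \eqref{reg} and shows that $\sigma_n^2\ln n\to0$ implies \eqref{Be}. The reverse implication follows from $\sigma_n^2\le R_n$.
\QED

\end{document}
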